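# Equilibrium Computation Is Complete for Constant-Time Self-Stabilizing Population Protocols with Noisy Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ anonymous finite-state agents that meet in random pairs, see each other's states, and receive noisy payoffs from an unknown symmetric game. A protocol *implements* a solution concept if, from every initial configuration, the distribution of strategies approximately satisfies it most of the time. We classify all solution concepts in this model.

If a concept reduces to *distributional equilibrium* by polynomial transformations of the game, it can be implemented with time and memory independent of $n$, against any fraction $\beta<1/3$ of Byzantine agents. Every other concept takes parallel time $\Theta(\log n)$ even without faults, and a $k$-state protocol implementing it in polynomial time tolerates only $O(\sqrt{kn\log n})$ faults.

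In particular, one protocol keeps the honest agents at an $\varepsilon$-approximate equilibrium of every symmetric $d$-strategy game for an expected $1-\varepsilon$ fraction of the time. It uses $O(d^2\log^2(d/\varepsilon))$ bits per agent, and needs a population size and parallel time polynomial in $d/\varepsilon$. The threshold $1/3$ is optimal for polynomial-time protocols with $o(n/\log n)$ states. Every proper closed refinement of equilibrium falls on the hard side of the classification.

## 1 Introduction

Population protocols [AAD+06] describe computation by small anonymous agents that interact in random pairs. Alistarh, Chatterjee, Karrabi and Lazarsfeld [ACKL24] brought games into this model. Their agents play a two-person game whenever they meet, and the goal is a *distributional equilibrium* (DE): the strategy frequencies should form a symmetric Nash equilibrium. For certain repeated donation games, they obtained accuracy $O(1/k)$ with $k$ generosity levels and $O(kn\log n)$ interactions. They left open the trade-offs for general games.

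The main difficulty in a general game is agreement. Each agent can estimate the game and compute an equilibrium of its estimate. But nearby estimates may lead to distant equilibria, and a mixture of equilibria is usually not an equilibrium. This suggests that equilibrium computation inherits the costs of consensus, including its logarithmic time and its sensitivity to adversaries.

We show that it does not, provided a small fraction of exceptional times is allowed. We also prove a converse. With noisy payoffs and arbitrary initial states, the tasks that avoid these costs are exactly those that reduce to equilibrium computation.

### 1.1 Problem Setting

#### 1.1.1 Games and Dynamics

A symmetric game with $d\ge2$ strategies is a matrix $A\in\mathcal A:=[0,1]^{d\times d}$. A point $x$ of the simplex $\Delta_d$ is an *$\varepsilon$-approximate DE* if
$$\operatorname{gap}_A(x):=\max_i(Ax)_i-x^\top Ax\le\varepsilon,$$
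and a *DE* if its gap is zero. This is [ACKL24, Definition 1.1] for symmetric utilities. Throughout, $\|\cdot\|$ is the entrywise maximum norm.

A *protocol* has a finite set $\Sigma$ of $k$ states, a strategy $\sigma(s)$ for each state $s$, and a randomized transition rule that does not depend on $A$. Each agent initiates interactions at the times of a rate-one Poisson clock, with a uniformly random other agent. Time $T$ therefore corresponds to $nT$ expected interactions.

When strategies $i$ and $j$ meet, the payoffs are independent bits with means $A_{ij}$ and $A_{ji}$. The new states depend on the two old states and the two payoffs. A protocol is *one-way* if only the initiator updates.

#### 1.1.2 Faults and Solution Concepts

A fixed set of at most $b\le n/2$ agents is *Byzantine*. On meeting an honest agent, a Byzantine agent presents any state chosen by an adversary and plays the strategy of that state. The adversary knows $A$, the entire past, and which agent is being met. Payoffs are drawn from the game as usual. We write $x^t$ for the distribution of strategies among the honest agents at time $t$.

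A *solution concept* is a closed set $R\subseteq\mathcal A\times\Delta_d$ that contains a pair $(A,x)$ for every $A$. The set of all pairs with gap zero is one example, which we also call DE. We say that $x$ is *$\varepsilon$-correct for $A$* if $(A,x)$ is within distance $\varepsilon$ of $R$.

**Definition 1.1.** A protocol *implements $R$ with error $\varepsilon$ in time $T$ against $b$ faults* if, for every game, every initial configuration and every adversary,
$$\frac1T\int_0^T\Pr\big[x^t\text{ is not }\varepsilon\text{-correct for }A\big]\,dt\le\varepsilon .$$

Since the initial configuration is arbitrary, the guarantee also holds on every later interval of length $T$. This is the sense in which our protocols are self-stabilizing.

**Definition 1.2.** The concept $R$ *reduces to DE* if for every $\varepsilon>0$ there are an integer $D$, a polynomial map $G:\mathcal A\to[0,1]^{D\times D}$ and a linear map $\Lambda:\Delta_D\to\Delta_d$ such that $\Lambda y$ is $\varepsilon$-correct for $A$ whenever $y$ is a DE of $G(A)$.

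**Discussion.** Our protocols also work for any payoffs in $[0,1]$ with the stated means, including the exact payoffs of [ACKL24], because an agent can turn such a payoff into a bit. Our lower bounds need the noise, since agents who see exact payoffs can all round the game identically.

We address two questions.

- *(Q1): Can one protocol compute an approximate DE of every symmetric game, and with what time, memory and fault tolerance?*
- *(Q2): Which other solution concepts admit the same guarantees?*

### 1.2 Our Contributions

- **Dynamics for every symmetric game** (Theorem 2.3). For every $\beta<1/3$, a protocol with $O(d^2\log^2(d/\varepsilon))$ bits keeps the honest agents at an $\varepsilon$-approximate DE most of the time, against $\beta n$ faults. It needs only $n,T\ge\operatorname{poly}(d/\varepsilon)$. For fixed $d$ and $\varepsilon$, this is $O(n)$ interactions.

- **A classification of solution concepts** (Theorem 2.4). This is our main result. It shows that the following are equivalent, where implementability is required for every error $\varepsilon>0$ and all large $n$:
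  1. $R$ reduces to DE.
  2. $R$ is implementable with constant time and memory against $\beta n$ faults, for every $\beta<1/3$.
  3. $R$ is implementable in time $o(\log n)$ without faults, with any finite number of states.
  4. $R$ is implementable in polynomial time with $o(n/\log n)$ states against $\beta n$ faults, for some $\beta>0$.

  All other concepts take time $\Theta(\log n)$ without faults, for small fixed error.

- **No refinements** (Corollary 2.5). No solution concept properly contained in DE has these properties.

- **Optimality** (Theorem 2.6 and Proposition 2.7). Polynomial-time protocols with $o(n/\log n)$ states cannot implement DE against a fraction $\beta>1/3$ of faults. Exceptional times cannot be removed from the constant-time guarantee.

As usual in this model, we count states and interactions but not local computation. Our transition rule contains a table of equilibria. An efficient rule with the same guarantees would give a randomized polynomial-time algorithm for a PPAD-hard problem [CDT09].

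**Structure of Paper.** Section 1.3 reviews earlier work. Section 2 defines the dynamics and states the results. The appendices contain the proofs.

### 1.3 Related Work

**Population protocol dynamics.** The predicates that are stably computable without faults are the semilinear ones [AAER07]. Three-state approximate majority tolerates $o(\sqrt n)$ Byzantine agents [AAE08]. Busch and Kowalski [BK21] tolerate linearly many for majority, given correct initialization and a sufficient initial margin. Busch, Garncarek and Kowalski [BGK25] obtain a threshold of $n/3$ for phase clocks. These fault-tolerance results concern individual tasks. Our classification is closer in aim to the topological description of wait-free tasks [HS99].

**Convergence of game dynamics.** Several classes of deterministic dynamics cannot converge to Nash equilibrium in all games [HM03, MPPS23, TS25]. Convergent dynamics that are given the exact game are studied in [BPP26]. Foster and Young [FY06] and Foster and Hart [FH18] obtain approximate Nash play in most periods for a fixed set of synchronized players, and our guarantee has the same form. In large populations, fast convergence is known when best-reply dynamics converge [KFH09], and in weakly acyclic games with aggregate shocks [AY16]. We assume no such structure and no common randomness, but our agents do see their partners' states.

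**Techniques.** We use the following known ideas:

- the fault-tolerant midpoint from approximate agreement and clock synchronization [DLP+86, WL88];
- rounding after a common shift [SZ99];
- the encoding of fixed points by imitation games [MT06];
- branching approximations of particle systems [GM97];
- chains of locally consistent scenarios [FLM86];
- propagating timers [SNY+12].

Corollary 2.5 is motivated by the structure theorem for the equilibrium graph [KM86]. Our main new ingredients are the use of non-convergent motion as the common shift, and an adversary that forces an arbitrary protocol to follow a mean-field equation.

## 2 Technical Overview

### 2.1 Preliminaries

We write $\{a\}$ for the fractional part of $a$, and $\pi$ for Euclidean projection onto a simplex. For a distribution $p\in\Delta(\Sigma)$ over states, $\sigma(p)$ is the induced distribution over strategies.

A *fixed-point problem* consists of maps $f:\mathcal A\times[0,1]^D\to[0,1]^D$ and $g:[0,1]^D\to\Delta_d$. We put $v(A,y):=f(A,y)-y$ and assume that $v$ and $g$ are $L$-Lipschitz, with $L\ge1$. Using Brouwer's theorem, fix for each $B$ a point $y^*(B)$ with $v(B,y^*(B))=0$. This choice need not be continuous in $B$.

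### 2.2 Drift-and-Round Dynamics

Each agent keeps a *position* $y$ that drifts slowly along $v$, and occasional polls hold the positions together. If the common position is almost stationary, it is an approximate fixed point and the agents can use it. Otherwise one of its coordinates is moving. The low-order digits of that coordinate then provide a common shift, which sweeps through $[0,1)$. For most values of the shift, all accurate estimates of $A$ round to the same matrix $B$, and the agents can use $y^*(B)$. The drift itself never needs to converge.

Fix $\beta<1/3$ and an accuracy $r\le1/2$ with $1/r$ an integer. For a sufficiently small $c_0=c_0(\beta)>0$, set
$$\gamma=\frac{1/3-\beta}{10},\qquad \kappa=\gamma r,\qquad \xi=\frac{c_0r^2}{LDd^2},\qquad K=\frac1{\xi r},$$
$$\ell=\Big\lceil\gamma^{-2}\ln\frac{20(D+1)}\kappa\Big\rceil,\quad Q=\Big\lceil\xi^{-2}\ln\frac{240d^2}\kappa\Big\rceil,\quad M=3\ell Q\Big\lceil\frac{64d^2}{\kappa^2}\Big\rceil,\quad \eta=\frac\xi M .$$

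Given an estimate $\widehat A$ and a position $y$, put $\theta_i=\{Ky_i\}$. Call coordinate $i$ *active* if $|v_i(\widehat A,y)|>r(1+\theta_i)$. Define
$$\Psi(\widehat A,y)=\begin{cases}g(y)&\text{if no coordinate is active,}\\ g\big(y^*(r\lfloor\widehat A/r+\theta_i\rfloor)\big)&\text{if $i$ is the first active coordinate.}\end{cases}$$
The shift and the floor are applied entrywise, and the rounded matrix lies in $\mathcal A$.

**Definition 2.1 (Drift-and-Round Dynamics).** Each agent groups the interactions that it initiates into *cycles* of length $M$. At the start of a cycle it clears its records, and chooses one of the $M/(3\ell)$ consecutive blocks of length $3\ell$ uniformly as its *poll*. Positions are rounded to a grid in $[0,1]^D$ of mesh at most $\eta\xi$. Using the values of $\widehat A$ and $y$ held before the interaction, the initiator does the following.

1. *Estimate.* It records its payoff under the pair of strategies played, up to $Q$ payoffs per pair. At the end of a cycle, each entry of $\widehat A$ becomes the corresponding sum divided by $Q$.
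2. *Drift.* It replaces $y$ by $y+\eta v(\widehat A,y)$.
3. *Poll.* During the poll it records its partner's position. When the poll ends, it overwrites each $y_i$ with the midpoint of the $(\ell+1)$-th smallest and $(\ell+1)$-th largest recorded values of that coordinate.
4. *Play.* With probability $\kappa$ it *explores*, drawing its next strategy uniformly. Otherwise it draws that strategy from $\Psi(\widehat A,y)$.

This protocol is one-way, does not depend on $n$, and uses $O((d^2+D)\log^2(dDL/r))$ bits. In our upper bounds, constants and coefficients of polynomials may depend on $\beta$.

**Theorem 2.2.** *Call $x$ **good** if there are $B$ and $y$ with*
$$\|B-A\|\le r,\qquad\|v(B,y)\|\le2r,\qquad\|x-g(y)\|\le r .$$
*Suppose that $n,T\ge\operatorname{poly}(dDL/r)$ and at most $\beta n$ agents are Byzantine. Under the drift-and-round dynamics, for every game, initial configuration and adversary, the expected fraction of $t\in[0,T]$ at which $x^t$ is not good is at most $r$.*

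### 2.3 Convergence to an $\varepsilon$-Approximate Distributional Equilibrium

Applying Theorem 2.2 to the projection map of a game answers (Q1).

**Theorem 2.3.** *For every $\beta<1/3$, $d\ge2$ and $\varepsilon\in(0,1)$, there is a one-way protocol with $O(d^2\log^2(d/\varepsilon))$ bits per agent that has the following property. If $n,T\ge\operatorname{poly}(d/\varepsilon)$, then for every $A\in\mathcal A$, every initial configuration and every adversary with at most $\beta n$ faults,*
$$\frac1T\int_0^T\Pr[\operatorname{gap}_A(x^t)>\varepsilon]\,dt\le\varepsilon .$$

In particular, every stationary distribution of the fault-free chain gives mass at least $1-\varepsilon$ to $\varepsilon$-approximate equilibria. Theorems 2.2 and 2.3 are proved in Appendix A.

### 2.4 Classification of Solution Concepts

The next theorem answers (Q2).

**Theorem 2.4.** *Let $R$ be a solution concept.*

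*(i) Suppose $R$ reduces to DE. For every $\varepsilon>0$ and $\beta<1/3$, there are a protocol and a time $T$, both independent of $n$, that implement $R$ with error $\varepsilon$ against $\beta n$ faults for all large $n$.*

*(ii) Suppose $R$ does not reduce to DE. There are $\varepsilon,C>0$ such that, for all large $n$, every $k$-state protocol implementing $R$ with error $\varepsilon$ in time $T$ against $b\ge0$ faults satisfies*
$$T>\tfrac15\ln n\qquad\text{and}\qquad b<C\sqrt{kn\ln(nT)} .$$
*The protocol may be two-way and may depend on $n$.*

*(iii) In either case, for every fixed $\varepsilon>0$ and all large $n$, a protocol depending on $n$ implements $R$ with error $\varepsilon$ without faults, in time $O(\log n)$ and with $O(\log n)$ states.*

**Proof sketch of (ii).** Up to time $\frac15\ln n$, a population follows its mean-field equation. An adversary with $C\sqrt{kn\ln(nT)}$ agents can enforce similar behavior up to time $T$, by presenting states that cancel the fluctuations of the honest counts. In both cases, every rest point of the equation must have an approximately correct output. The rest points are the fixed points of a map that is polynomial in $A$, and an imitation game encodes them as equilibria. The full proof is in Appendix B.

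**Corollary 2.5.** *No solution concept $R\subsetneq\mathrm{DE}$ reduces to DE. Hence Theorem 2.4(ii) applies to every such $R$.*

For example, take $d=2$ and forbid only the interior equilibria of strict coordination games. This raises the optimal time from $O(1)$ to $\Theta(\log n)$.

### 2.5 Optimality of the Guarantees

The last two results, and Corollary 2.5, are proved in Appendix C.

**Theorem 2.6.** *Let $d=2$ and $\beta\in(1/3,1/2]$. There are $\varepsilon,C>0$ such that, for all large $n$, every $k$-state protocol implementing DE with error $\varepsilon$ in time $T\ge1$ against $\beta n$ faults satisfies $k\ln(nT)>n/C$.*

**Proposition 2.7.** *Let $d=2$, let $n$ be large, and let $C$ be a sufficiently large absolute constant. Consider any $k$-state protocol whose honest agents start in a common state. Suppose that $t\le\frac15\ln n$, or that $t\ge1$ and $b\ge C\sqrt{kn\ln(nt)}$. Then for some game and some adversary with at most $b$ faults, $\operatorname{gap}_A(x^t)>1/200$ with probability at least $0.99$.*

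## 3 Discussion

Distributional equilibrium was proposed as a measure of the quality of game dynamics. In the model studied here it is also complete among the concepts that can be implemented in constant time, and none of its proper refinements belongs to that class.

Several questions remain. We have not optimized the polynomials or the memory in Theorem 2.3, and its constants grow exponentially in $1/(1/3-\beta)$. Our results do not cover $\beta=1/3$ itself. It would also be interesting to classify solution concepts when agents see only their partners' strategies.

## References

- [AAD+06] D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 2006.
- [AAE08] D. Angluin, J. Aspnes, D. Eisenstat. A simple population protocol for fast robust approximate majority. *Distributed Computing*, 2008.
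- [AAER07] D. Angluin, J. Aspnes, D. Eisenstat, E. Ruppert. The computational power of population protocols. *Distributed Computing*, 2007.
- [ACKL24] D. Alistarh, K. Chatterjee, M. Karrabi, J. Lazarsfeld. Game dynamics and equilibrium computation in the population protocol model. *PODC*, 2024. arXiv:2307.07297.
- [AY16] I. Arieli, H. P. Young. Stochastic learning dynamics and speed of convergence in population games. *Econometrica*, 2016.
- [BGK25] C. Busch, P. Garncarek, D. Kowalski. Byzantine-tolerant phase clock. *OPODIS*, 2025.
- [BK21] C. Busch, D. Kowalski. Byzantine-resilient population protocols. arXiv:2105.07123.
- [BPP26] O. Biggar, C. Papadimitriou, G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016.
- [CDT09] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009.
- [DLP+86] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. *JACM*, 1986.
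- [FH18] D. Foster, S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 2018.
- [FLM86] M. Fischer, N. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.
- [FY06] D. Foster, H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 2006.
- [GM97] C. Graham, S. Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Annals of Probability*, 1997.
- [HM03] S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.
- [HS99] M. Herlihy, N. Shavit. The topological structure of asynchronous computability. *JACM*, 1999.
- [KFH09] I. Kash, E. Friedman, J. Halpern. Multiagent learning in large anonymous games. arXiv:0903.2282.
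- [KM86] E. Kohlberg, J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 1986.
- [MPPS23] J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. An impossibility theorem in game dynamics. *PNAS*, 2023.
- [MT06] A. McLennan, R. Tourky. From imitation games to Kakutani. Manuscript, 2006.
- [SNY+12] Y. Sudo, J. Nakamura, Y. Yamauchi, F. Ooshita, H. Kakugawa, T. Masuzawa. Loosely-stabilizing leader election in a population protocol model. *Theoretical Computer Science*, 2012.
- [SZ99] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.
- [TS25] S. Toonsi, J. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.
- [WL88] J. Welch, N. Lynch. A new fault-tolerant algorithm for clock synchronization. *Information and Computation*, 1988.

## Appendix A. Details on the Drift-and-Round Dynamics

In this appendix, "with high probability" means with failure probability at most $Ze^{-n/Z}$, for some $Z=\operatorname{poly}(dDL/r)$. We analyze one *window* $I=[t_0,t_0+3M]$ at a time, where $t_0\ge3M$.

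Put $J=\lceil5/\gamma\rceil$ and $c=2^{-J-2}$. We take $c_0$ small enough that
$$40(J+1)L\xi\le c. \tag{1}$$

### A.1 Clocks and estimates

An honest agent is *punctual* if both of the following hold:

- (P1) In every subinterval of $[t_0-3M,t_0+3M]$, its number of initiations differs from the length of the subinterval by at most $\xi M$.
- (P2) It has no poll in progress at $t_0$.

It is *informed* if $\|\widehat A-A\|\le\xi$ throughout $I$.

The *schedule* consists of all clocks, choices of poll blocks, and exploration draws. These are independent across agents, independent of the choices of partners, and outside the adversary's control.

**Lemma A.1.** *With high probability, all but $\kappa n/2$ honest agents are punctual and informed.*

*Proof.* Condition on the history up to $t_0-3M$, and let $I'=[t_0-3M+1,t_0+3M]$. At a fixed time in $I'$, each honest agent is independently exploring a given strategy with probability at least $(1-1/e)\kappa/d$. There are at least $2n/3$ honest agents. So every strategy has at least $\kappa n/(3d)$ honest explorers, except with probability $de^{-\Omega(\kappa n/d)}$.

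Interactions occur at rate $n$. The expected number of interactions in $I'$ just before which this property fails is therefore at most $6Mnde^{-\Omega(\kappa n/d)}$. With high probability there are none.

Under (P1), a cycle lasts at most $(1+\xi)M$. The estimates that the agent holds during $I$ then come from at most six cycles, all contained in $I'$. We bound five exceptional events for each agent.

1. (P1) fails. By Kolmogorov's maximal inequality, this has probability at most $24/(\xi^2M)$.
2. (P1) holds and (P2) fails. The poll block is uniform, so this has probability at most $3\ell/M$.
3. In one of the six cycles, some strategy is played as an exploration in fewer than $\kappa M/(2d)$ initiations. This has probability at most $6de^{-\kappa M/(8d)}$.
4. None of the above occurs, but in one of these cycles, for some $i,j$, fewer than $Q$ exploratory plays of $i$ meet an honest explorer of $j$. Fix a schedule with enough explorers. Each such play succeeds independently with probability at least $\kappa/(4d)$, so the expected number of successes is at least $\kappa^2M/(8d^2)\ge2Q$. The event has probability at most $6d^2e^{-\kappa^2M/(64d^2)}$.
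5. Draw the payoffs for each agent, cycle and strategy pair in advance, to be used in order. The event is that, in one of these cycles, the first $Q$ payoffs of some pair have an average more than $\xi$ from their mean. By Hoeffding's inequality, this has probability at most $12d^2e^{-2\xi^2Q}$.

Each bound is at most $\kappa/20$. Each event is independent across agents, the fourth conditionally on the schedule. By Chernoff's bound, with high probability each affects at most $\kappa n/10$ agents. An agent that avoids all five is punctual and informed. ∎

### A.2 Keeping the positions together

The population is *$\rho$-gathered around $y^0\in[0,1]^D$* if all but $\kappa n$ honest agents have positions within $\rho$ of $y^0$. For such a center at time $t_0$, write
$$v^0=v(A,y^0),\qquad\lambda(t)=y^0+\eta(t-t_0)v^0 .$$

**Lemma A.2.** *Fix $\rho\ge0$ and let $\nu=40L\xi(\rho+\xi)$. With high probability, if the population is $\rho$-gathered at $t_0$, then:*

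*(a) all but $2\kappa n$ honest agents are informed and stay within $\rho+(J+1)\nu$ of $\lambda(t)$ throughout $I$;*

*(b) the population is $\big((1-2c)\rho+(J+1)\nu\big)$-gathered at $t_0+3M$.*

*Proof.* Condition on the schedule and on the history up to $t_0$, and fix a center $y^0$. Let $\Gamma$ be the set of honest agents within $\rho$ of $y^0$ at $t_0$. Since $\kappa\le\gamma$, we have $|\Gamma|\ge(2/3+9\gamma)n$. For each coordinate $i$, choose a set $H_i$ containing at least half of $\Gamma$, whose $i$-th coordinates at $t_0$ are either all at least $y_i^0$ or all at most $y_i^0$.

Punctual agents complete at most $5n$ polls in $I$. Order these polls by completion time and divide them into *generations* $1,2,\dots$ of size $\lceil\gamma n\rceil$. There are at most $J$ generations. The *rank* of a punctual agent is the generation of its latest completed poll in $I$, or $0$ if it has none.

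We define three notions together, by recursion on time.

- An honest agent is *sound* if it is punctual, its estimate has been within $\xi$ of $A$ since $t_0$, and all polls that it has completed since $t_0$ succeeded.
- An agent is *usable* if it is sound, belongs to $\Gamma$, and has rank smaller than the generation of the next poll to be completed.
- A poll *succeeds* if at least $2\ell$ of its partners were usable when sampled, and, for each $i$, at least $\ell+1$ were usable members of $H_i$.

**Step 1: few agents become unsound.** The rank condition excludes fewer than $\gamma n$ agents. So while at most $\kappa n$ honest agents are unsound, at least $(2/3+7\gamma)n$ agents are usable, and at least $(1/3+2\gamma)n$ of them lie in $H_i$. Given the past, the next partner is then usable with probability at least $2/3+\gamma$. It is a usable member of $H_i$ with probability at least $1/3+\gamma$.

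Consider one of these $D+1$ properties and its sequence of indicators over all samples. Set the indicators to $1$ after the first time that more than $\kappa n$ honest agents are unsound. An adapted sequence whose conditional success probabilities are at least $p$ can be coupled to dominate independent Bernoulli($p$) variables.

The schedule fixes the division of samples into polls. By Hoeffding's inequality, the number of polls with too few successes is therefore dominated by a binomial variable with $5n$ trials and parameter
$$e^{-6\gamma^2\ell}\le\frac{\kappa}{20(D+1)} .$$
With high probability this number is at most $\kappa n/(2(D+1))$ for each of the $D+1$ properties.

Assume this event and that of Lemma A.1. If the number of unsound agents ever exceeded $\kappa n$, then up to and including the first such time, at most $\kappa n/2$ polls would have failed. At most $\kappa n/2$ agents are unsound for other reasons, which is a contradiction. So at most $\kappa n$ honest agents ever become unsound in $I$.

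**Step 2: sound agents follow $\lambda$.** Let $z_u(t)=y_u(t)-\lambda(t)$. Suppose that $u$ is sound and has rank $j$, and that $j\ge1$ or $u\in\Gamma$. We prove by induction on $j$ that
$$\|z_u(t)\|\le\rho+(j+1)\nu. \tag{2}$$

Let $t'$ be the end of the latest poll of $u$, or $t_0$ if $j=0$. We first show
$$\|z_u(t')\|\le\rho+j\nu+3\xi^2. \tag{3}$$
This is clear for $j=0$. For $j\ge1$, the usable samples of the poll had rank at most $j-1$, so each was within $\rho+j\nu$ of $\lambda$ when taken. The poll lasted at most $3\ell+\xi M\le2\xi M$, and in that time $\lambda$ moved by at most $2\xi^2$. At most $\ell$ samples were unusable, so both order statistics lie in the range of the usable samples. Rounding adds at most $\xi^2$. This proves (3).

By (1), the right side of (3) is at most $2\rho+\xi$. The line $\lambda$ stays within $3\xi$ of $y^0$, and the drift steps of $u$ in $I$ have total length at most $4\xi$. Hence $u$ stays within $2\rho+8\xi$ of $y^0$ during $[t',t]$. Each of its steps differs from $\eta v^0$ by at most
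$$\eta L(2\rho+8\xi)+\eta\xi\le9\eta L(\rho+\xi).$$
There are at most $4M$ steps, and their number differs from $t-t'$ by at most $\xi M$. Therefore
$$\|z_u(t)-z_u(t')\|\le36L\xi(\rho+\xi)+\xi^2\le\nu-3\xi^2. \tag{4}$$
Together, (3) and (4) give (2). With Step 1, this proves (a).

**Step 3: contraction.** Fix $i$. By symmetry, assume that the members of $H_i$ start with $z_{u,i}\ge0$. Suppose that $u$ is sound and has rank $j$, and that $j\ge1$ or $u\in H_i$. We claim
$$z_{u,i}(t)\ge-\rho+2^{-j}\rho-(j+1)\nu. \tag{5}$$

For $j=0$ this follows from (4). For $j\ge1$, measure the samples of the latest poll relative to $\lambda_i(t')$. By (2), the lower order statistic is at least $-\rho-j\nu-2\xi^2$. The poll contains $\ell+1$ usable samples from $H_i$, so by induction the upper order statistic is at least $-\rho+2^{-(j-1)}\rho-j\nu-2\xi^2$. Taking the midpoint, rounding, and applying (4) gives (5).

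Every punctual agent completes a full cycle in $I$. At the end of $I$, the $i$-th coordinates of all sound agents thus satisfy both (2) and (5). They lie in an interval of half-length $(1-2c)\rho+(J+1)\nu$. Projecting the center of the resulting box onto $[0,1]^D$ proves (b). ∎

**Corollary A.3.** *There is $T_1=O(M\log(1/\xi))$ with the following property. If $t_0\ge T_1$, then with high probability there is a center $y^0$ such that all but $2\kappa n$ honest agents are informed and stay within $O(L\xi^2)$ of $\lambda(t)$ throughout $I$.*

*Proof.* Every configuration is $1$-gathered. By Lemma A.2(b) and (1), one window changes the radius from $\rho$ to at most $(1-c)\rho+40(J+1)L\xi^2$. Apply this to the $\lceil(2/c)\ln(1/\xi)\rceil$ windows preceding $I$. The radius at $t_0$ is then $O(L\xi^2)$, and Lemma A.2(a) gives the claim. ∎

### A.3 Agreement on the rounding

**Lemma A.4.** *Fix $y^0$ and $\omega\in(0,1/2]$. For all but a fraction $8\omega D(d^2+2)$ of the times $t\in I$, there are $B$ and $\bar y$ with $\|B-A\|\le r$ and $\|v(B,\bar y)\|\le2r$ that have the following property. Whenever*
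$$\|\widehat A-A\|\le\omega r,\qquad\|v(\widehat A,y)-v^0\|\le\omega r,\qquad K\|y-\lambda(t)\|\le\omega, \tag{6}$$
*we have $\|\Psi(\widehat A,y)-g(\bar y)\|\le L\|y-y^0\|$.*

*Proof.* A coordinate with $|v^0_i|<r/2$ is inactive under (6). For each other coordinate, the phase $\varphi_i(t)=\{K\lambda_i(t)\}$ moves around the circle at constant speed. It makes $3K\xi|v_i^0|\ge3/2$ turns during $I$.

Discard the times at which such a phase is within $2\omega$, modulo $1$, of one of the $d^2+2$ numbers
$$0,\qquad|v^0_i|/r,\qquad-A_{jl}/r\quad(1\le j,l\le d).$$
For each $i$, these phases have measure at most $4\omega(d^2+2)$, and the fraction of time spent in them is at most twice that.

Consider a remaining time, and a pair satisfying (6). For each of these coordinates, $|\theta_i-\varphi_i|\le\omega$. Hence $i$ is active exactly when $|v_i^0|>r(1+\varphi_i)$, and $\lfloor\widehat A/r+\theta_i\rfloor=\lfloor A/r+\varphi_i\rfloor$. Neither conclusion depends on the pair.

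If no coordinate satisfies $|v_i^0|>r(1+\varphi_i)$, then $\|v^0\|\le2r$, and we take $(B,\bar y)=(A,y^0)$. Otherwise let $i$ be the first that does, and take $B=r\lfloor A/r+\varphi_i\rfloor$ and $\bar y=y^*(B)$. ∎

### A.4 Proof of Theorem 2.2

Let $h$ be the number of honest agents. Let $a^t$ be the average, over these agents, of the distribution from which they would draw a strategy at time $t$. Each redraws at rate one, so $dx^t=(a^t-x^t)\,dt+d\mathcal M^t$ for a martingale $\mathcal M$. Hence
$$x^t=e^{-t}x^0+\int_0^te^{-(t-t')}a^{t'}dt'+W^t,\qquad W^t=\int_0^te^{-(t-t')}d\mathcal M^{t'} . \tag{7}$$
Jumps occur at rate at most $h$ and have squared Euclidean length at most $2/h^2$. Thus $\mathbb E\|W^t\|_2^2\le1/h$.

Take a window with $t_0\ge T_1$, and assume the event of Corollary A.3. Apply Lemma A.4 with $\omega=C_1L\xi/r$, for a large constant $C_1=C_1(\beta)$. Let $t\ge t_0+\xi M$ be a time that is not discarded.

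During $[t-\xi M,t]$, the line $\lambda$ moves by at most $\xi^2$. Throughout this interval, all but $2\kappa n$ honest agents therefore satisfy $\|y-y^0\|\le4\xi$ and (6). Allowing for those agents and for exploration, $\|a^{t'}-g(\bar y)\|\le4\kappa+4L\xi$ on the interval. By (7),
$$\|x^t-g(\bar y)\|\le4\kappa+4L\xi+e^{-\xi M}+\|W^t\|\le r/2+\|W^t\| .$$

The expected fraction of the window in which $x^t$ is not good is thus at most
$$8\omega D(d^2+2)+\xi+\frac4{hr^2}+Ze^{-n/Z}.$$
This is at most $r/4$ when $c_0$ is small and $n\ge\operatorname{poly}(dDL/r)$. Disjoint windows cover all of $[0,T]$ except a set of length at most $T_1+3M$. The theorem follows for $T\ge2(T_1+3M)/r$. ∎

### A.5 Proof of Theorem 2.3

Take $D=d$, $g=\pi$ and $f(A,y)=\pi(\pi(y)+A\pi(y))$. Since $\pi$ is nonexpansive in the Euclidean norm, $L=\operatorname{poly}(d)$.

Put $x=\pi(y)$ and $x'=f(B,y)$. As $\pi(x')=x'$, we have $\|x-x'\|_2\le\sqrt d\,\|v(B,y)\|$. The projection inequality $\langle x+Bx-x',e_i-x'\rangle\le0$ gives
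$$\langle Bx,e_i-x\rangle\le\langle x'-x,e_i-x'\rangle+\langle Bx,x'-x\rangle\le(\sqrt2+\sqrt d)\|x-x'\|_2 .$$
Hence $\operatorname{gap}_B(g(y))\le2d\,\|v(B,y)\|$.

Changing the game by $r$ changes the gap by at most $2r$. Changing the distribution by $r$ changes it by at most $3dr$. Every good point therefore has gap at most $8dr$ in $A$. Apply Theorem 2.2 with $r=1/\lceil8d/\varepsilon\rceil$. ∎

## Appendix B. Details on the Classification

### B.1 Proof of Theorem 2.4(i)

Take $G$ and $\Lambda$ from Definition 1.2 for error $\varepsilon/3$. Set $f(A,y)=\pi(\pi(y)+G(A)\pi(y))$ and $g=\Lambda\pi$. These maps are Lipschitz, and each zero of $v(B,\cdot)$ is a DE of $G(B)$.

By compactness, if $r\le\varepsilon/3$ is small enough, then $\|v(B,y)\|\le2r$ implies that $g(y)$ is $(2\varepsilon/3)$-correct for $B$. Every good point is then $\varepsilon$-correct for $A$, and Theorem 2.2 applies. ∎

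### B.2 Masking the fluctuations

Fix any $k$-state protocol. Let $P(A,q)$ be the transition matrix of one agent that meets a partner with state distribution $q$, taking each role with probability $1/2$. Its entries are polynomial in $(A,q)$.

**Lemma B.1.** *Suppose exactly $b\in[1,n/2]$ agents are Byzantine, and let $h=n-b$ and $\zeta\in(0,1]$. For each honest agent $u$, let $q_u(t)$ be a continuous path in $\Delta(\Sigma)$, called its **view**, and let $p_u(t)\in\Delta(\Sigma)$ solve*
$$\dot p_u=2\big(p_uP(A,q_u)-p_u\big).$$
*Put $m(t)=\sum_up_u(t)$, and assume that for all $u$, all states $s$ and all $t\le T$,*
$$(n-1)\,q_{u,s}(t)\ge(1+\zeta)m_s(t)+\zeta n/k. \tag{8}$$
*Start the honest agents independently with distributions $p_u(0)$. Then there is an adversary such that, for each $t\le T$,*
$$\Pr\big[\|x^t-\sigma(m(t)/h)\|>4\zeta\big]\le k(1+3nT)\,e^{-\zeta^2n/(2k)} .$$

*Proof.* Let $X_u$ be the state of $u$, and let $N_s$ count the honest agents in state $s$. Call the configuration *crowded* if some $N_s$ exceeds the right side of (8).

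When the configuration is not crowded, a Byzantine agent that meets $u$ presents state $s$ with probability
$$\frac{(n-1)q_{u,s}(t)-N_s+\mathbf 1[X_u=s]}{b}.$$
These numbers are nonnegative and sum to one. The state of a random partner of $u$ then has distribution exactly $q_u(t)$.

Define an auxiliary process that follows these rules when it is not crowded. When it is crowded, each honest agent instead updates independently, at rate $2$, according to $P(A,q_u(t))$. In either case, the jump rates of $u$ are given by $2P(A,q_u(t))$, whatever the other states are.

Fix $t$ and $s$. For a single chain with these rates, let $\phi_u(t',\cdot)$ be the conditional expectation of $e^{\zeta\mathbf 1[X_u(t)=s]}$ given the state at $t'\le t$. In the auxiliary process, each $\phi_u(t',X_u(t'))$ is a positive martingale.

A transition changes at most two of these factors, say by ratios $a$ and $a'$, and
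$$\sqrt{aa'}-1\le\tfrac12(a-1)+\tfrac12(a'-1).$$
So the relative drift of $\prod_u\phi_u^{1/2}$ is at most half the sum of the relative drifts of the factors, which is zero. The product is therefore a supermartingale. By independence at time $0$ and Jensen's inequality,
$$\mathbb E\,e^{\zeta N_s(t)/2}\le\prod_u\big(1+(e^\zeta-1)p_{u,s}(t)\big)^{1/2}\le e^{\zeta(1+\zeta)m_s(t)/2}.$$
By Markov's inequality, the auxiliary process is crowded at any given time with probability at most $ke^{-\zeta^2n/(2k)}$.

Couple the true and auxiliary processes so that they agree until one of them makes a transition from a crowded configuration. Their total transition rate is at most $3n$. They separate before $T$ with probability at most $3nTke^{-\zeta^2n/(2k)}$.

Finally, an uncrowded configuration satisfies $\sum_s(N_s-m_s)^+\le2\zeta n\le4\zeta h$. Since $\sum_sN_s=\sum_sm_s$, this bounds the error in the count of every strategy. ∎

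**Lemma B.2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds for all large $n$, uniformly over protocols. Suppose that $T\le\frac15\ln n$, or that $T\ge1$ and $b\ge C\sqrt{kn\ln(nT)}$. Then there is a polynomial map $F:\mathcal A\times\Delta(\Sigma)\to\Delta(\Sigma)$ with this property. For every $A$ and every solution of $\dot p=2(F(A,p)-p)$, if the honest agents start independently with distribution $p(0)$, some adversary with at most $b$ faults ensures that*
$$\Pr\big[\|x^t-\sigma(p(t))\|>\varepsilon\big]\le\varepsilon\qquad\text{for each }t\le T .$$

*Proof.* In the first case, use no faults and put $F(A,p)=pP(A,p)$. Starting from two agents at time $t$, trace backwards the set of agents that influence their states. Compare this with a branching process in which each member acquires a new partner at rate $2$, in a uniformly random role.

When the set has $Y$ members, the natural coupling of the two processes breaks at rate at most $3Y^2/(n-1)$. After time $t'$, the branching process satisfies $\mathbb EY^2\le6e^{4t'}$. So the coupling fails with probability $O(e^{4t}/n)=O(n^{-1/5})$.

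In the branching process, the two root states are independent. Conditioning on the latest interaction shows that their distribution satisfies
$$p(t)=e^{-2t}p(0)+\int_0^t2e^{-2(t-t')}F(A,p(t'))\,dt',$$
which is the stated equation. Hence $\mathbb E\|x^t-\sigma(p(t))\|_2^2=O(dn^{-1/5})$, and Markov's inequality applies.

In the second case, let $\zeta=\varepsilon b/(6n)$, and let $\mathsf u$ be the uniform distribution on $\Sigma$. Put
$$q(p)=(1-2\zeta)p+2\zeta\mathsf u,\qquad F(A,p)=pP(A,q(p)).$$
Apply Lemma B.1 with $p_u=p$ and $q_u=q(p)$. Condition (8) holds because $b\ge1+3\zeta n$ implies $(n-1)(1-2\zeta)\ge(1+\zeta)(n-b)$. We have $4\zeta\le\varepsilon$ and $k\le n$. Also $\zeta^2n/(2k)\ge\varepsilon^2C^2\ln(nT)/72$, so the failure probability is at most $\varepsilon$ when $C$ is large. ∎

### B.3 Proof of Theorem 2.4(ii)

Choose $\varepsilon<1/2$ such that Definition 1.2 fails for error $3\varepsilon$. Suppose a protocol implements $R$ with error $\varepsilon$ and violates one of the two bounds. Let $F$ be the map from Lemma B.2.

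If $F(A,p)=p$, then $\sigma(p)$ is $2\varepsilon$-correct for $A$. Otherwise, starting the agents independently from $p$ would make $x^t$ fail to be $\varepsilon$-correct with probability at least $1-\varepsilon>\varepsilon$ at each time. Some deterministic initial configuration would then violate Definition 1.1.

By compactness, there is $\delta>0$ such that $\sigma(p)$ is $3\varepsilon$-correct for $A$ whenever $\|F(A,p)-p\|_2\le\delta$. By uniform continuity, there is $\alpha\in(0,\delta/2]$ such that moving $p$ by at most $2\alpha$ moves $F(A,p)$ by at most $\delta/2$, in the Euclidean norm.

Let $p^1,\dots,p^D$ be a Euclidean $\alpha$-net of $\Delta(\Sigma)$. Following the construction in [MT06], define
$$G(A)_{ij}=1-\tfrac12\|p^i-F(A,p^j)\|_2^2,\qquad\Lambda y=\sum_iy_i\,\sigma(p^i).$$
The entries of $G(A)$ lie in $[0,1]$ and are polynomial in $A$.

Let $y$ be a DE of $G(A)$. Put $\bar p=\sum_jy_jp^j$ and $\bar F=\sum_jy_jF(A,p^j)$. Up to a term independent of $i$, the payoff of strategy $i$ against $y$ is $-\frac12\|p^i-\bar F\|_2^2$.

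Every $p^i$ in the support of $y$ is therefore within $\alpha$ of $\bar F$, and so is $\bar p$. These $p^i$ are within $2\alpha$ of $\bar p$, so $\|F(A,\bar p)-\bar F\|_2\le\delta/2$. It follows that $\|F(A,\bar p)-\bar p\|_2\le\delta$. Thus $\Lambda y=\sigma(\bar p)$ is $3\varepsilon$-correct for $A$, contrary to the choice of $\varepsilon$. ∎

### B.4 Proof of Theorem 2.4(iii)

Keep only the estimation and exploration parts of Definition 2.1, with $\xi,\kappa\le\varepsilon/10$. The conclusion of Lemma A.1 about informed agents uses only these parts. For each $B$, fix $z(B)$ with $(B,z(B))\in R$. Set
$$t_1=10\ln n,\qquad a^*=\lceil10t_1\rceil+1,\qquad t_2=10a^*,\qquad\mu=\frac{\varepsilon}{10(2t_1+t_2)} .$$

Each agent also stores a *proposal* $B$ and an *age* in $\{0,\dots,a^*\}$. With probability $\mu/n$, an initiator *resets* this pair to $(\widehat A,0)$. Otherwise it copies its partner's pair if that has smaller age, and then increases its age by one, up to $a^*$. When not exploring, it draws its strategy from $z(B)$. This uses $O(\log n)$ states.

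Resets form a Poisson process of rate $\mu$. Given the resets, each agent's other initiations form a Poisson process of rate $1-o(1)$.

A *backward path* starts at an agent and runs back in time. At each initiation by its current agent, it counts one step and either stays or moves to the partner. In the absence of resets, an agent's age is the minimum over such paths of the number of steps plus the age at the far end, capped at $a^*$.

Over a span $t\ge t_1$, the expected number of paths with $j$ steps is $2^je^{-\bar t}\,\bar t^{\,j}/j!$, where $\bar t=(1-o(1))t$. The sum of these terms over $j\le t/10$ and $j\ge10t$ is at most $2e^{-t/2}$. With probability $1-o(1)$, all paths from all agents thus have between $t/10$ and $10t$ steps.

Fix a time $t$. Suppose that the latest reset occurred at a time $t'\in[t_2,t-2t_1]$, and that none occurred in $[t'-t_2,t')$. With probability $1-o(1)$, the following all hold.

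1. All ages equal $a^*$ just before $t'$, by the lower bound on path lengths.
2. At time $t'+t_1$, every agent has a backward path to the reset. Indeed, a one-way epidemic has completion time of mean $(2+o(1))\ln n$ and variance $O(1)$.
3. All ages are then below $a^*$, by the upper bound on path lengths.

Between $t'$ and $t$, an age below $a^*$ can only accompany the new proposal $B$. So all agents hold $B$ during $[t'+t_1,t]$. With probability $1-o(1)$ they all redraw their strategies in this interval, and $\|x^t-z(B)\|\le\kappa+o(1)$.

The resetting agent is uniformly random. By Lemma A.1, the probability that the latest reset occurs after $t_2$ and has $\|B-A\|>\xi$ is at most $\kappa+o(1)$. For $t\ge t_2$, the probability that $x^t$ is not $\varepsilon$-correct is therefore at most
$$\mu(2t_1+t_2)+e^{-\mu(t-t_2)}+\kappa+o(1).$$
Averaging over $[0,T]$ with $T=10/(\varepsilon\mu)=O(\log n)$ gives at most $\varepsilon$. ∎

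## Appendix C. Details on Refinements and Optimality

### C.1 Proof of Corollary 2.5

Suppose $R\subseteq\mathrm{DE}$ reduces to DE, and let $x_0$ be any DE of any game $A_0$. We show that $(A_0,x_0)\in R$. Let $O$ be the matrix with all entries $1/2$, and define
$$V(x)=A_0+\big(A_0x_0-A_0x+x_0-x\big)\mathbf 1^\top,\qquad\Phi(x)=O+\frac{V(x)-O}{\max\{1,2\|V(x)-O\|\}} .$$
The map $\Phi:\Delta_d\to\mathcal A$ is continuous, and $\Phi(x_0)=A_0$. The games $\Phi(x)$ and $V(x)$ have the same equilibria. If $x$ is a DE of $\Phi(x)$, then
$$0\ge\langle V(x)x,\,x_0-x\rangle=\langle A_0x_0,\,x_0-x\rangle+\|x_0-x\|_2^2\ge\|x_0-x\|_2^2,$$
so $x=x_0$.

Take $G$ and $\Lambda$ for error $\varepsilon$. By Brouwer's theorem, the map $y\mapsto\pi\big(y+G(\Phi(\Lambda y))y\big)$ has a fixed point. This point is a DE of $G(\Phi(\Lambda y))$, so $x=\Lambda y$ is $\varepsilon$-correct for $\Phi(x)$.

Let $\varepsilon\to0$ and pass to a convergent subsequence. Since $R$ is closed, the limit satisfies $(\Phi(x),x)\in R\subseteq\mathrm{DE}$. Hence $x=x_0$ and $(A_0,x_0)\in R$. ∎

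### C.2 A family of stag hunts

For $\tau\in[-1,2]$, let
$$A^\tau=\frac13\begin{pmatrix}2&1\\1+\tau&1+\tau\end{pmatrix}.$$
Identify a distribution with its first coordinate $x$. Its gap in $A^\tau$ is $(1-x)(x-\tau)/3$ if $x\ge\tau$, and $x(\tau-x)/3$ otherwise. The gap is $1$-Lipschitz in $x$, and is at least $\min\{x,1-x\}\,|x-\tau|/3$. In particular, for every $\delta>0$,
$$\{x\in[0,1]:\operatorname{gap}_{A^\tau}(x)\le\delta\}\text{ has measure at most }4\sqrt{3\delta}. \tag{9}$$

**Lemma C.1.** *There are no sequences $-1=\tau_0\le\dots\le\tau_N=2$ and $x_0,\dots,x_N\in[0,1]$ such that consecutive $x_j$ differ by at most $1/10$ and $\operatorname{gap}_{A^{\tau_j}}(x_j)\le1/100$ for all $j$.*

*Proof.* The gap bounds force $x_0\ge0.97$ and $x_N\le0.03$. The sequence must therefore visit $[0.7,0.8]$ and later $[0.2,0.3]$. At both visits $|x_j-\tau_j|\le0.15$. So $\tau_j\ge0.55$ at the first visit and $\tau_j\le0.45$ at the second, contradicting monotonicity. ∎

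**Proof of Proposition 2.7.** Apply Lemma B.2 with $\varepsilon=1/200$, with $T=t$, and with $p(0)$ concentrated on the common initial state. In the game $A^\tau$, the point $\sigma(p(t))$ depends continuously on $\tau$. By Lemma C.1, its gap exceeds $1/100$ for some $\tau$. With probability at least $0.99$, the point $x^t$ is within $1/200$ of it. ∎

### C.3 Proof of Theorem 2.6

Write $\beta=1/3+6\alpha$. Choose $\zeta\in(0,\alpha]$ with $8\zeta+10\sqrt\zeta/\alpha\le1/100$, and let $\varepsilon=\zeta$. Suppose a protocol implements DE with these parameters and $k\ln(nT)\le n/C$. For large $C$, the failure probability in Lemma B.1 is at most $1/4$.

**A chain of populations.** Choose an integer $N\ge16kT/\zeta$, and let $\tau_j=-1+3j/N$. Brouwer's theorem on $\Delta(\Sigma)^{N+1}$ gives distributions $p_0,\dots,p_N$ such that
$$p_j=p_jP(A^{\tau_j},q_j),\qquad q_j=(1-3\zeta)\,\frac{p_{j-1}+p_j+p_{j+1}}3+3\zeta\mathsf u .$$
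Here the index $-1$ is read as $0$, and $N+1$ as $N$. Let $x_j$ be the first coordinate of $\sigma(p_j)$.

**Neighbors can coexist.** Fix $j\in\{0,\dots,N\}$ and $w\in[\frac12-\alpha,\frac12+\alpha]$. Run the game $A^{\tau_j}$ with $\lfloor\beta n\rfloor$ faults. Give a fraction $w$ of the honest agents, up to rounding, the initial distribution $p_j$ and the constant view $q_j$. Give the others $p_{j+1}$ and $q_{j+1}$. For large $n$, each group has at most $(1/3-2\alpha)n$ members.

In the equation of Lemma B.1, the first group's distribution is constant. Consecutive games differ by $1/N$, so corresponding rows of their matrices $P$ differ by at most $4/N$ in $\ell_1$. Markov evolution does not expand $\ell_1$ distances. Up to time $T$, the second group's distribution therefore stays within $8T/N\le\zeta/(2k)$ of $p_{j+1}$.

The right side of (8) is thus at most
$$(1+\zeta)(1/3-2\alpha)\,n\,(p_{j,s}+p_{j+1,s})+2\zeta n/k .$$
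For either view, the left side is at least
$$(1/3-\zeta)(n-1)(p_{j,s}+p_{j+1,s})+3\zeta(n-1)/k .$$
Since $\zeta\le\alpha$, condition (8) holds for large $n$. By Lemma B.1, at each time $x^t$ is within $5\zeta$ of $wx_j+(1-w)x_{j+1}$ with probability at least $3/4$.

**The contradiction.** By Definition 1.1, at some time $x^t$ is $\varepsilon$-correct with probability at least $1-\varepsilon$. So both events occur together with positive probability. An $\varepsilon$-correct point has gap at most $3\varepsilon$ in $A^{\tau_j}$. Hence
$$\operatorname{gap}_{A^{\tau_j}}\big(wx_j+(1-w)x_{j+1}\big)\le8\zeta\qquad\text{for all }w\in[\tfrac12-\alpha,\tfrac12+\alpha].$$

These points fill an interval of length $2\alpha|x_j-x_{j+1}|$. By (9), $|x_j-x_{j+1}|\le10\sqrt\zeta/\alpha\le1/100$. It follows that $\operatorname{gap}_{A^{\tau_j}}(x_j)\le8\zeta+10\sqrt\zeta/\alpha\le1/100$ for every $j$. This contradicts Lemma C.1. ∎
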